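# Necessary and sufficient conditions for the consistency of Bayes factors for linear models

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the number of regressors $p$ grows with the sample size $n$, the consistency of Bayes factors has mostly been studied for particular priors and normal errors.

This paper gives necessary and sufficient conditions for an arbitrary sequence of mixtures of $g$-priors, a class that contains the Bayes factors for intrinsic priors. The errors may have any distribution with finite variance, and $p$ is any sequence with $\limsup p/n<1$.

When $p$ is proportional to $n$, a single formula gives the boundary of the inconsistency set. These results extend the two theorems of Moreno, Serrano-Pérez and Torres-Ruiz (2025) and correct several of their parts.

A closed-form Bayes factor is shown to be consistent under both models whenever the errors satisfy $E[\varepsilon^2\log(e+\varepsilon^2)]<\infty$. If only a finite variance is assumed, a consistent selection rule of any kind exists for every design if and only if $p=o(n)$.

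## 1 Introduction

The basic comparison in Bayesian variable selection is that of a linear model $M_p$ with $p$ regressors against the intercept only model $M_0$. A Bayes factor for this comparison is consistent if it tends to zero under $M_0$ and to infinity under $M_p$.

For fixed $p$, the consistency of mixtures of $g$-priors was studied by Fernández et al. (2001), Liang et al. (2008) and Bayarri et al. (2012). For a growing number of normal means with known variance, Berger et al. (2003) showed that a fixed mixing density with full support gives consistency, and that keeping the prior variance away from zero creates an inconsistency set. Moreno et al. (2010) found this set for the intrinsic priors. Wang and Sun (2014) and Wang and Maruyama (2016) found it for a beta-prime mixture, and Xiang et al. (2016) studied the hyper-$g$ prior with growing $p$.

Non-normal errors were considered for particular priors by Maruyama and Strawderman (2010), with $p$ fixed, and by Mukhopadhyay (2015), with four moments and $p=O(n^b)$, $b<1$. The joint effect of kurtosis and unequal leverages on the $F$ statistic is known from Box and Watson (1962) and Calhoun (2011).

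Our starting point is Moreno, Serrano-Pérez and Torres-Ruiz (2025), henceforth MST. They examine seven Bayes factors and a subclass of the robust priors under normal errors, and conclude that none is consistent when $p$ is proportional to $n$.

We replace this list by a characterization in which both the prior on $g$ and the error distribution are arbitrary. The prior enters only through its mass near zero and one explicit number $\kappa_n$. Consistency under $M_p$ requires $\kappa_n$ to be small, and consistency under $M_0$ requires it to be large relative to the tails of the errors. Theorem 1 makes both requirements exact.

Section 2 describes the models and Section 3 the priors. Section 4 states the results, and Section 5 compares them with those of MST. The proofs are in the appendices.

## 2 The models

The observations are
$$\mathbf y=\mathbf X\boldsymbol\beta+\sigma\boldsymbol\varepsilon ,$$
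where $\varepsilon_1,\dots,\varepsilon_n$ are independent copies of a variable $\varepsilon$. Its distribution $G$ has mean $0$ and variance $1$, and does not depend on $n$. A *design* is a sequence of deterministic $n\times(p+1)$ matrices $\mathbf X$ of full rank with first column $\mathbf 1_n$. Throughout,
$$p=p_n\ge1,\qquad \limsup p/n<1 .$$
This covers all the regimes of MST. We write
$$m=n-1,\qquad q=n-p-1,\qquad \gamma=q/m,$$
and take $n$ so large that $\gamma$ is bounded away from zero.

Let $\mathbf H$ be the hat matrix and $\mathbf P=\mathbf H-\frac1n\mathbf 1_n\mathbf 1_n'$, and put
$$\mathcal B_{p0}=\frac{\mathbf y'(\mathbf I-\mathbf H)\mathbf y}{\mathbf y'(\mathbf I-\frac1n\mathbf 1_n\mathbf 1_n')\mathbf y},\qquad
\delta_{p0}=\frac{\|\mathbf P\mathbf X\boldsymbol\beta\|^2}{n\sigma^2}.$$
The pseudo-distance $\delta_{p0}$ is normalized as in Moreno et al. (2010). MST define it with an extra factor $1/2$, but the limits they use correspond to the present normalization.

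Under $M_0$ the mean of $\mathbf y$ is a multiple of $\mathbf 1_n$. An *alternative* is a sequence of parameters $(\boldsymbol\beta,\sigma)$ with $\delta_{p0}\to\delta\in(0,\infty)$. Limits of random variables are in probability, and $c,C$ are positive constants that do not depend on $n$.

## 3 Priors and Bayes factors

Let $\pi_n$ be any probability measure on $(0,\infty)$. The Bayes factor for the corresponding mixture of $g$-priors is $B^\pi_{p0}=B^\pi(\mathcal B_{p0})$, where
$$B^\pi(z)=\int f(g,z)\,\pi_n(dg),\qquad f(g,z)=\frac{(1+g)^{q/2}}{(1+gz)^{m/2}} .$$
It is computed from the normal likelihood whatever the true $G$ is, and it decreases in $z$.

We define the *penalty* of the prior by
$$\kappa=\kappa_n=\inf_{g>0}\left\{p\log(1+g)+\frac{1+g}{g}\,\log\frac{e}{\pi_n[g,2g]}\right\},\qquad \tau=\frac{\kappa}{p}. \tag{1}$$
Note that $1\le\kappa<\infty$.

All the Bayes factors of MST have this form. For the intrinsic prior IP, this is seen by substituting the value of $g$ below in $f$. The last column is verified in Appendix C.

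| Prior | Distribution of $g$ | Order of $\kappa$ |
|---|---|---|
| IP, intrinsic | $n/\{(p+2)\sin^2\varphi\}$, with $\varphi$ uniform on $(0,\pi/2)$ | $p\log(1+n/p)$ |
| IPH, homoscedastic intrinsic | point mass at $2n/(p+1)$ | $p\log(1+n/p)$ |
| ZS, Zellner and Siow (1980) | $n/\chi^2_1$ | $p\log(1+n/p)$ |
| B, Bayarri et al. (2012) | density $\propto(1+g)^{-3/2}$ on $g>(n-p)/(p+1)$ | $p\log(1+n/p)$ |
| FS, Fernández et al. (2001) | point mass at $n$ | $p\log n$ |
| L, Liang et al. (2008) | density $(2n)^{-1}(1+g/n)^{-3/2}$ | $\sqrt{p\log n}+\log n$ |
| Class $\mathcal R$ | density $ad^a(g+d)^{-a-1}$, with $a,d>0$ fixed | $\sqrt{p\log(ep)}$ |

The prior CG of Cui and George (2008) is the member $a=d=1$ of $\mathcal R$.

## 4 Asymptotics

It is convenient to write $B^\pi_{p0}=F_n(W)$, where
$$W=m\log(\gamma/\mathcal B_{p0}),\qquad F_n(w)=B^\pi(\gamma e^{-w/m}),\quad w\ge m\log\gamma .$$
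The function $F_n$ is increasing. With
$$\mathbf A=\gamma\mathbf P-(1-\gamma)(\mathbf I-\mathbf H),\qquad Q=\mathbf y'\mathbf A\mathbf y/\sigma^2,\qquad R=\boldsymbol\varepsilon'(\mathbf I-\mathbf H)\boldsymbol\varepsilon,$$
we have
$$W=m\log(1+Q/R). \tag{2}$$
The first lemma describes $W$, and shows in particular that the event $R=0$ can be ignored. The second describes $F_n$.

**Lemma 1.** *For every $G$ and every design:*

i) *$R/q\to1$, and under an alternative $W/m\to\log(1+\delta)$.*

ii) *Under $M_0$, $Q=D+O_P(\sqrt p)$, where $D=\sum_i(P_{ii}-p/n)\,\varepsilon_i^2$.*

We shall use the condition
$$\pi_n(0,K/\sqrt p\,]\to0\quad\text{for every }K>0. \tag{C1}$$

**Lemma 2.** *For every sequence $\pi_n$:*

i) *If $8e\kappa/\gamma\le w\le m$, then $\log F_n(w)\ge \gamma w/(4e\kappa)-1\ge1$.*

ii) *For all $w$ and $K>0$, $F_n(w)\ge\pi_n(0,K/\sqrt p\,]\,\exp\{-K^2/2-K|w|/(2\sqrt p)\}$.*

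iii) *$F_n(\gamma\kappa/8)$ is bounded by an absolute constant.*

iv) *If (C1) holds, then $\kappa/\sqrt p\to\infty$ and $F_n(\gamma\kappa/8)\to0$.*

*Proof.* Both lemmas are proved in Appendix A.

### 4.1 The general case

The error distribution enters through the truncated moments
$$\mu(x)=E\min(\varepsilon^2,x),\qquad V(x)=E\min(\varepsilon^4,x^2)$$
and the condition
$$\theta_n:=\sup_{\kappa\le x\le n\tau}\ \frac{V(x)}{x\,\{\tau+\mu(n\tau)-\mu(x)\}}\longrightarrow0 . \tag{C2}$$

**Theorem 1.** *Let $\pi_n$ and $G$ be arbitrary.*

i) *$B^\pi_{p0}$ is consistent under $M_0$ for every design if and only if (C1) and (C2) hold.*

ii) *Fix a design, and suppose that either $E\varepsilon^4<\infty$ or $\sum_i|P_{ii}-p/n|=O(\sqrt p)$. Then $B^\pi_{p0}$ is consistent under $M_0$ if and only if (C1) holds.*

iii) *Fix a design. Then $B^\pi_{p0}$ is consistent under every alternative if and only if $\kappa=o(n)$.*

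*Proof.* The proof is in Appendix B.

For normal errors, therefore, consistency under both models is equivalent to (C1) together with $\kappa=o(n)$. The same holds for every $G$ in a balanced analysis of variance, where $P_{ii}=p/n$.

Condition (C2) is usually easy to check. Since $V(x)$ is nondecreasing and $V(x)/x^2$ is nonincreasing,
$$\theta_n\le\frac1\tau\sup_{x\ge\kappa}\frac{V(x)}x,\qquad\quad \Big(\frac pn\Big)^2\,\frac{nV(\kappa)}{\kappa^2}\le\theta_n\le\frac{nV(\kappa)}{\kappa^2}. \tag{3}$$
The lower bound comes from taking $x=n\tau$. In particular, if $\liminf p/n>0$, then (C2) is equivalent to $nV(\kappa)/\kappa^2\to0$.

**Corollary 1.** *Let $1\le\alpha<2$. Then $B^\pi_{p0}$ is consistent under $M_0$ for every design and every $G$ with $E|\varepsilon|^{2\alpha}<\infty$ if and only if (C1) holds and $\liminf\kappa/p^{1/\alpha}>0$.*

**Corollary 2.**

i) *The Bayes factors IP, IPH, ZS, B and FS are consistent under $M_0$ for every $G$ and every design. The first four are consistent under every alternative if and only if $p=o(n)$, and FS is so if and only if $p\log n=o(n)$.*

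ii) *The Bayes factors for L and for the class $\mathcal R$ are consistent under every alternative, for every $G$ and every design.*

iii) *Suppose that $V(x)=o(\log x)$. Then L is consistent under $M_0$ for every design, and a prior in $\mathcal R$ is so if and only if $p\to\infty$.*

iv) *If $\liminf p/n>0$, then $V(x)=o(\log x)$ is also necessary for L, or a prior in $\mathcal R$, to be consistent under $M_0$ for every design.*

*Proof.* Both corollaries are proved in Appendix C.

For example, let $p$ be proportional to $n$ and let the errors be standardized Student variables. Then L and CG are consistent for every design exactly when the degrees of freedom exceed four.

### 4.2 The case $n/p\to r\in(1,\infty)$

Here the inconsistency set can be located for every prior satisfying (C1). Define
$$\psi_n(g)=\frac{(1+g)^{\gamma}\,\pi_n[g,g+1/n]^{2/m}-1}{g},\qquad z_n=\sup_{g>0}\psi_n(g),\qquad \delta_n^\pi=\frac{\gamma}{z_n}-1 .$$
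Since $-1/g\le\psi_n(g)\le\gamma$, we have $0\le z_n\le\gamma$ and $0\le\delta^\pi_n\le\infty$.

**Theorem 2.** *Suppose that $n/p\to r\in(1,\infty)$ and that (C1) holds. For every $G$, every design and every alternative:*

i) *If $\delta>\limsup\delta^\pi_n$, then $B^\pi_{p0}\to\infty$.*

ii) *If $\delta<\liminf\delta_n^\pi$, then $B^\pi_{p0}\to0$. If $\delta<\limsup\delta^\pi_n$, this happens along a subsequence, so that $B^\pi_{p0}$ is inconsistent.*

For $t>0$ let
$$\Delta(r,t)=\frac{(1-1/r)\,t}{(1+t)^{1-1/r}-1}-1 .$$
By strict concavity of $(1+t)^{1-1/r}$, this is positive and strictly increasing in $t$.

**Corollary 3.** *For the priors of Section 3, $\delta^\pi_n$ converges. The limit is $0$ for L and the class $\mathcal R$, and $\infty$ for FS. The other limits are*
$$\delta^{B}(r)=\Delta(r,r-1)\ <\ \delta^{IP}(r)=\Delta(r,r)\ <\ \delta^{IPH}(r)=\Delta(r,2r)$$
*and*
$$\delta^{ZS}(r)=\Big(1-\frac1r\Big)\left[\sup_{g>0}\frac{(1+g)^{1-1/r}e^{-1/g}-1}{g}\right]^{-1}-1 .$$

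*Proof.* The theorem and the corollary are proved in Appendix D.

### 4.3 The case of an unknown error distribution

If $p$ is proportional to $n$, Corollary 1 with $\alpha=1$ and Theorem 1 iii) impose incompatible conditions on $\kappa$. The next theorem shows that a logarithmic moment removes this conflict. It also shows that with only a finite variance the conflict affects every procedure.

A *rule* is a sequence of measurable functions $\phi_n(\mathbf y,\mathbf X)\in[0,1]$ giving the probability of selecting $M_p$. It is consistent if $E\phi_n\to0$ under $M_0$ and $E\phi_n\to1$ under every alternative.

**Theorem 3.**

i) *The Bayes factor $f\big(n/(p\log n),\mathcal B_{p0}\big)$ is consistent under $M_0$ and under every alternative, for every design and every $G$ with $E[\varepsilon^2\log(e+\varepsilon^2)]<\infty$.*

ii) *A rule that is consistent for every design and every $G$ exists if and only if $p=o(n)$.*

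*Proof.* The proof is in Appendix E.

## 5 Conclusion

For normal errors, the thresholds for IP, IPH and FS agree with those of Moreno et al. (2010) and MST. The results differ from MST in the following points.

First, Theorem 1 i) and ii) of MST state that L and the class $\mathcal R$ are inconsistent under $M_0$ for every $p$. Their proof takes $1-\mathcal B_{p0}$ to be of order $n^{-2}$, but this variable has the $\mathrm{Beta}(p/2,q/2)$ distribution and is of order $p/n$. By Corollary 2, L is consistent, and so is the class $\mathcal R$ when $p\to\infty$. This is in line with Liang et al. (2008) and Berger et al. (2003).

Second, the sets for ZS and B in Theorem 2 of MST rest on approximations that fail when $p$ is proportional to $n$. At $r=2$ their set for B contains $\delta=1$, whereas $\delta^B(2)=(\sqrt2-1)/2$. Their set for ZS contains $\delta=3/2$, whereas taking $g=8$ in Corollary 3 and using $e^{-1/8}>7/8$ gives $\delta^{ZS}(2)<19/13$. Moreover, the inconsistency set of B is strictly smaller than that of the recommended prior IP for every $r>1$.

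Inconsistency sets do have a justification, which lies in the tails of the errors. When $p$ is proportional to $n$, every rule that is consistent under $M_0$ for all designs and all errors of finite variance must miss some alternatives.

All these results concern the comparison of two models, and not selection among the $2^p$ submodels. Theorem 2 makes no assertion on the boundary $\delta=\limsup\delta_n^\pi$.

## Appendix A Proof of Lemmas 1 and 2

In the appendices, $\xi_i=\varepsilon_i^2$ and $\xi=\varepsilon^2$.

**Lemma 1.** Let $\mathbf S$ be symmetric with operator norm at most $1$. The sum $\sum_{i\ne j}S_{ij}\varepsilon_i\varepsilon_j$ has mean zero and variance at most $2\operatorname{tr}\mathbf S^2$. Truncating $\xi_i$ at any $x>0$ gives
$$E\Big|\sum_iS_{ii}(\xi_i-1)\Big|\le x\sqrt n+2nE(\xi-x)_+ .$$
Hence $\boldsymbol\varepsilon'\mathbf S\boldsymbol\varepsilon=\operatorname{tr}\mathbf S+o_P(n)$, and in particular $R/q\to1$.

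The matrix $\mathbf A$ satisfies
$$\mathbf A\mathbf 1_n=\mathbf 0,\qquad A_{ii}=P_{ii}-p/n,\qquad \operatorname{tr}\mathbf A=0,\qquad \operatorname{tr}\mathbf A^2=pq/m\le p .$$
This gives ii). Under an alternative put $\boldsymbol\nu=\mathbf P\mathbf X\boldsymbol\beta/\sigma$. Then
$$Q=\gamma\|\boldsymbol\nu\|^2+2\gamma\boldsymbol\nu'\boldsymbol\varepsilon+\boldsymbol\varepsilon'\mathbf A\boldsymbol\varepsilon=\gamma n\delta+o_P(n),$$
and i) follows from (2). ∎

**Lemma 2.** Put $s(g)=g/(1+g)$, $\Lambda(g)=p\log(1+g)$ and $\ell(g,w)=2\log f(g,z)$, where $z=\gamma e^{-w/m}\le1$. Differentiation gives
$$\partial_w\ell=\frac{gz}{1+gz}\in[zs,\,s],\qquad
-\partial_g\ell(g,0)=\frac{p\gamma g}{(1+g)(1+\gamma g)}\in\Big[\frac{\gamma pg}{(1+g)^2},\frac{pg}{(1+g)^2}\Big].$$
Also
$$\int_0^g\frac{t\,dt}{(1+t)^2}=s\sum_{k\ge1}\frac{s^k}{k+1},\qquad \log(1+g)=\sum_{k\ge1}\frac{s^k}k .$$
Therefore $-s\Lambda\le\ell(g,0)\le-\gamma s\Lambda/2$, and
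$$s\,(\gamma w/e-\Lambda)\le\ell(g,w)\le s\,(w-\gamma\Lambda/2). \tag{4}$$
The upper bound holds for all $w\ge0$, and the lower bound for $0\le w\le m$.

i) Choose $g$ at which the expression in (1) is at most $2\kappa$, and put $J=\log(e/\pi_n[g,2g])\ge1$. For $t\in[g,2g]$ we have $\Lambda(t)\le4\kappa$ and $s(t)\ge J/(2\kappa)$. By (4),
$$\log F_n(w)\ge1-J+\frac J{4\kappa}\Big(\frac{\gamma w}e-4\kappa\Big)=1+J\Big(\frac{\gamma w}{4e\kappa}-2\Big)\ge\frac{\gamma w}{4e\kappa}-1 .$$

ii) For every $w$ we have $\ell(g,w)\ge-s\Lambda-s|w|\ge-pg^2-g|w|$. It remains to integrate $e^{\ell/2}$ over $g\le K/\sqrt p$.

iii) At $w=\gamma\kappa/8$, (4) bounds the integrand at the point $t$ by
$$\exp\{\gamma s(t)(\kappa-4\Lambda(t))/16\}.$$
Fix $K\ge1$, and note that $\min(t,1)/2\le s(t)\le t$. If $t\le K/\kappa$, the integrand is at most $e^{K/16}$. If $t>K/\kappa$ and $\Lambda(t)\ge\kappa/2$, it is at most $e^{-\gamma\min(K,\kappa)/32}$.

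Every other $t$ lies in an interval $[g,2g]$ with $g=2^k$, $k\in\mathbb Z$, $g>K/(2\kappa)$ and $\Lambda(g)<\kappa/2$. On such an interval the integrand is at most $e^{s(g)\kappa/8}$, while (1) gives $\pi_n[g,2g]\le e^{1-s(g)\kappa/2}$. The interval therefore contributes at most $\exp\{1-3\kappa\min(g,1)/16\}$. At most $\kappa$ of these intervals have $g>1$, because $k\log2<\kappa/2$. Adding the contributions,
$$F_n(\gamma\kappa/8)\le e^{K/16}\pi_n(0,K/\kappa]+e^{-\gamma\min(K,\kappa)/32}+e\sum_{i\ge0}e^{-3\cdot2^iK/32}+e\,\kappa\, e^{-3\kappa/16}. \tag{5}$$
Taking $K=1$ proves iii).

iv) Splitting the infimum in (1) at $g=K/\sqrt p$ gives
$$\frac\kappa{\sqrt p}\ge\min\Big\{\frac1K\log\frac e{\pi_n(0,2K/\sqrt p\,]},\ \log(1+K)\Big\},$$
since $\sqrt p\log(1+K/\sqrt p)\ge\log(1+K)$. Under (C1) it follows that $\kappa/\sqrt p\to\infty$, and thus $\pi_n(0,K/\kappa]\to0$. Now let $n\to\infty$ and then $K\to\infty$ in (5). ∎

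## Appendix B Proof of Theorem 1

The necessity of the conditions uses two further lemmas.

**Lemma 3.** *For integers $0\le k<j$, there is a $k$-dimensional subspace of $\mathbb R^j$, orthogonal to $\mathbf 1_j$, whose projection matrix has all diagonal entries within $1/j$ of $k/j$.*

*Proof.* Take the orthonormal vectors with entries $\sqrt{2/j}\cos(2\pi li/j)$ and $\sqrt{2/j}\sin(2\pi li/j)$, $i=1,\dots,j$, for $1\le l\le\lfloor k/2\rfloor$. Each pair adds $2/j$ to every diagonal entry. If $k$ is odd, add the normalized cosine vector with $l=(k+1)/2$, whose squared entries lie in $[0,2/j]$. ∎

**Lemma 4.** *For each $n$, let $Y_1,\dots,Y_j$ be independent and identically distributed in $[0,1]$. Suppose that $j\to\infty$, $EY_1\to0$ and $\liminf j\operatorname{Var}Y_1>0$. Then $S=\sum_i(Y_i-EY_i)$ satisfies $\liminf\Pr(S\ge K)>0$ for every $K>0$.*

*Proof.* After dividing the $Y_i$ by $\max\{1,(j\operatorname{Var}Y_1)^{1/2}\}$, we may assume that $a\le j\operatorname{Var}Y_1\le1$ for a constant $a>0$. For fixed $\lambda>0$, Taylor's formula gives
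$$Ee^{\lambda S}\ge\Big(1+\frac{\lambda^2a\,e^{-\lambda EY_1}}{2j}\Big)^j\to e^{\lambda^2a/2},\qquad Ee^{2\lambda S}\le\exp(2\lambda^2e^{2\lambda}).$$
Choose $\lambda$ with $e^{\lambda^2a/2}>2e^{\lambda K}$. For large $n$, the Paley–Zygmund inequality yields
$$\Pr(S\ge K)\ge\Pr\big(e^{\lambda S}\ge\tfrac12Ee^{\lambda S}\big)\ge\tfrac14\exp(-2\lambda^2e^{2\lambda}).\qquad∎$$

We prove the parts of the theorem in reverse order.

**Part iii).** Suppose that $\kappa=o(n)$. Under an alternative, Lemma 1 gives $\Pr(W\ge cm)\to1$ for some $c\in(0,1]$, and $F_n(cm)\to\infty$ by Lemma 2 i).

Otherwise $\gamma\kappa/8\ge cm$ along a subsequence. Take an alternative with $\log(1+\delta)<c$. By Lemmas 1 and 2 iii), along that subsequence $B^\pi_{p0}$ is bounded by a constant with probability tending to one.

**Part ii).** We have $ED=0$, $\operatorname{Var}D\le pE\varepsilon^4$ and $E|D|\le\sum_i|P_{ii}-p/n|$. Under either hypothesis $D=O_P(\sqrt p)$, and so $W=O_P(\sqrt p)$ by Lemma 1 and (2). Then (C1) is sufficient by Lemma 2 iv) and necessary by Lemma 2 ii).

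**Part i), sufficiency.** Fix a design and put $c_i=P_{ii}/p$. Then $0\le c_i\le1/p$, $\sum c_i=1$ and
$$D/p=\sum_ic_i\xi_i-\bar\xi,\qquad \bar\xi=\frac1n\sum_i\xi_i .$$
Let $u(x)=\tau+\mu(n\tau)-\mu(x)$, so that $V(x)\le\theta_n\,x\,u(x)$ on $[\kappa,n\tau]$.

We truncate each $\xi_i$ at a level adapted to its leverage. For $U\in[\tau,\tau+1]$ let $x_i=\min(n\tau,U/c_i)$, with $x_i=n\tau$ if $c_i=0$. Then $x_i\in[\kappa,n\tau]$. The map $U\mapsto\sum c_iu(x_i)$ is continuous from $[\tau,\tau+1]$ into itself, so we can fix $U$ with
$$U=\sum_ic_iu(x_i).$$
For each $i$, the ratio $u(x_i)/x_i$ equals either $c_iu(x_i)/U$ or $1/n$. Hence
$$\Pr(\xi_i>x_i\text{ for some }i)\le\sum_i\frac{V(x_i)}{x_i^2}\le\theta_n\sum_i\frac{u(x_i)}{x_i}\le2\theta_n .$$
The variable $Z=\sum c_i\min(\xi_i,x_i)$ satisfies
$$EZ=\mu(n\tau)+\tau-U,\qquad \operatorname{Var}Z\le\theta_n\sum_ic_i^2x_iu(x_i)\le\theta_nU^2 .$$
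For $0<\eta<1$ we have $\mu(n\tau)+\eta\tau-EZ\ge\eta U$. Chebyshev's inequality then gives
$$\Pr\{Z>\mu(n\tau)+\eta\tau\}\le\theta_n/\eta^2 .$$
Applied to the mean of the variables $\min(\xi_i,n\tau)$, it also gives
$$\Pr\{\bar\xi<\mu(n\tau)-\eta\tau\}\le\frac{V(n\tau)}{n\eta^2\tau^2}\le\frac{\theta_n}{\eta^2}.$$
Combining the three bounds,
$$\Pr(D>2\eta\kappa)\le2\theta_n+2\theta_n/\eta^2\to0 .$$
By (C1), $\sqrt p=o(\kappa)$, so $\max(Q,0)=o_P(\kappa)$. Since $W\le mQ/R$, it follows that $\Pr(W\le\gamma\kappa/8)\to1$. Lemma 2 iv) gives $B^\pi_{p0}\to0$.

**Part i), necessity.** Lemma 3 with $j=n$ and $k=p$ provides a design with $\sum|P_{ii}-p/n|\le1$. Thus (C1) is necessary by part ii).

Suppose now that (C1) holds and that $\theta_n>\eta$ along a subsequence, where $0<\eta\le1/4$. We work along this subsequence and construct a design for which consistency fails.

By dominated convergence, $V(x)/x\to0$ as $x\to\infty$. Since $\kappa\to\infty$, (3) forces $\tau\to0$. Therefore $\kappa=o(n)$ and $p=\kappa/\tau\to\infty$.

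*Step 1: choice of the scale.* We choose two numbers $x\le v$.

- If $V(n\tau)/(n\tau^2)\le1/4$, let $v=n\tau$, and let $x$ be a point where the ratio in (C2) exceeds $\eta$.
- Otherwise let $x=v$, where $v>n\tau$ solves $nV(v)/v^2=1/4$. Such a $v$ exists because $V(v)/v^2$ is continuous and tends to zero.

In both cases the number $u=v/n+\mu(v)-\mu(x)$ satisfies
$$\kappa\le x\le v,\qquad u\ge v/n\ge\tau,\qquad V(x)\ge\eta xu,\qquad nV(v)\le v^2/4 . \tag{6}$$
Let $j=\lfloor x/(2u)\rfloor\le n/2$. Then $j\to\infty$, since $u\le\tau+1$ in the first case and $j=\lfloor n/2\rfloor$ in the second. For large $n$ we thus have $2u\le x/j\le4u$.

*Step 2: two block means.* Let $\bar\xi_1$ be the mean of $\xi_1,\dots,\xi_j$, and let $\bar\xi_2$ be the mean of the remaining $\xi_i$. By (6), $V(x)\ge\eta\kappa^2/p\to\infty$. Hence $Y_i=\min(\xi_i,x)/x$ satisfies $EY_i\le1/x\to0$ and, for large $n$,
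$$j\operatorname{Var}Y_i\ge j\,\frac{V(x)-1}{x^2}\ge\frac\eta8 .$$
By Lemma 4, for each fixed $K>0$ the event $\bar\xi_1\ge\mu(x)+(K+1)x/j$ has probability bounded away from zero.

Truncation at $v$ and Chebyshev's inequality give
$$\Pr\{\bar\xi_2>\mu(v)+2v/n\}\le\frac{nV(v)}{v^2}+\frac{2V(v)/n}{4v^2/n^2}\le\frac38 .$$
Moreover $\mu(v)+2v/n\le\mu(x)+2u\le\mu(x)+x/j$. The two blocks are independent, so
$$\liminf\Pr\{\bar\xi_1-\bar\xi_2\ge Kx/j\}>0\quad\text{for every }K>0 . \tag{7}$$

*Step 3: the design.* Put $p_1=\min(j-1,p)$ and $p_2=p-p_1$. Since $p\le n-2$, we have $p_2<n-j$. Apply Lemma 3 with dimension $p_1$ on the first $j$ coordinates, and with dimension $p_2$ on the remaining ones. Take bases of these two subspaces, extended by zeros, as the regressors.

The $P_{ii}$ then differ from $p_1/j$ on the first block, and from $p_2/(n-j)$ on the second, by amounts whose absolute values sum to at most $2$. Therefore
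$$D=\omega\,(\bar\xi_1-\bar\xi_2)+O_P(1),\qquad \omega=p_1-\frac{pj}n .$$
For large $n$,
$$\omega\ge\min\{j(1-p/n),\,p/2\}-1\ge c\min(j,p),$$
and so $\omega x/j\ge c\min(x,2pu)\ge c\kappa$.

By (7) and Lemma 1, the event $\{Q\ge cK\kappa/2,\ 0<R\le2m\}$ has probability bounded away from zero under $M_0$. Since $\kappa=o(n)$, on this event (2) gives $W\ge cK\kappa/8$ for large $n$. Choose $K$ so large that this exceeds $8e\kappa/\gamma$. Lemma 2 i), with $w=8e\kappa/\gamma$, then shows that $\Pr(B^\pi_{p0}\ge e)$ does not tend to zero. ∎

## Appendix C Proof of Corollaries 1 and 2

**Corollary 1.** We have $x^{\alpha-2}\min(\xi,x)^2\le\xi^\alpha$, so $V(x)=o(x^{2-\alpha})$ by dominated convergence. Under (C1), (3) gives $\theta_n=o(p/\kappa^\alpha)$. This proves sufficiency.

Conversely, (C1) is necessary by Theorem 1. Suppose that it holds and that $\liminf\kappa^\alpha/p=0$. Choose a subsequence, with values $\kappa_k,p_k,\tau_k$, such that $\kappa_k$ is strictly increasing and
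$$\kappa_k^\alpha/p_k\le2^{-k-1},\qquad \tau_{k+1}\le\tau_k/2 .$$
Let $\xi=\kappa_k$ with probability $1/p_k$, for $k\ge1$, and otherwise let
$$\xi=\frac{1-\sum\tau_k}{1-\sum1/p_k}\in(0,1].$$
With a symmetric random sign, $\varepsilon=\pm\sqrt\xi$ has mean $0$, variance $1$ and $E|\varepsilon|^{2\alpha}<\infty$. Further,
$$V(\kappa_k)\ge\kappa_k\tau_k,\qquad 1-\mu(\kappa_k)\le\sum_{l>k}\tau_l\le\tau_k .$$
Taking $x=\kappa_k$ shows that $\theta_n\ge1/2$ along the subsequence, so (C2) fails. ∎

**The orders of $\kappa$.** The priors IP, IPH, B and FS are carried by $[g_n,\infty)$, where $g_n$ is respectively
$$\frac n{p+2},\qquad\frac{2n}{p+1},\qquad\frac{n-p}{p+1},\qquad n .$$
Each has $g_n\ge c$ and $\pi_n[g_n,2g_n]\ge c$. Hence
$$p\log(1+g_n/2)\le\kappa\le p\log(1+g_n)+C .$$
Condition (C1) holds because $g_n\sqrt p\to\infty$.

For ZS we have $\pi_n(0,t]=\Pr(\chi_1^2\ge n/t)\le e^{-n/(2t)}$. This gives (C1) and, on splitting at $g=\sqrt{n/p}$,
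$$\kappa\ge\inf_g\Big\{p\log(1+g)+\frac n{4g}\Big\}\ge\frac p4\log(1+n/p).$$
The matching upper bound follows from $\pi_n[n/p,2n/p]\ge ce^{-p/2}$.

For L the density is at most $1/n$, which gives (C1), and it is at least $c/n$ on $(0,2]$. The choice $g=\min\{1,\sqrt{(\log n)/p}\}$ gives the upper bound on $\kappa$. The expression in (1) is at least $pg/2+(\log n)/g$ for $g\le1$, and at least $\max(p\log2,\log n)$ for $g>1$. This gives the lower bound.

For a prior in $\mathcal R$, (C1) holds if and only if $p\to\infty$. The density is bounded, and bounded away from zero on $(0,2]$. The choice $g=\sqrt{\log(ep)/p}$ gives the upper bound. For large $p$, the expression in (1) is at least $p^{3/4}\log2$ if $g\ge p^{-1/4}$, and at least $pg/2+c(\log p)/g$ otherwise. Together with $\kappa\ge1$, this gives the lower bound.

**Corollary 2.** Parts i) and ii) follow from these orders, Corollary 1 with $\alpha=1$, and Theorem 1 iii).

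In iii), suppose that (C1) holds. Then (3) gives $\theta_n=o(p\log\kappa/\kappa^2)=o(1)$. The assertion now follows from Theorem 1 i).

In iv), $\kappa$ is of order $\sqrt{n\log n}$. By (3), (C2) implies $V(\sqrt n)\le V(\kappa)=o(\log n)$. Since $V$ is monotone, $V(x)=o(\log x)$. ∎

## Appendix D Proof of Theorem 2 and Corollary 3

By Lemma 1, $\mathcal B_{p0}\to z^*=(1-1/r)/(1+\delta)$. For $0<z\le1$ we have $|\partial_g\log f(g,z)|\le m/2$. Hence $f(g,z)\le e^{ng/2}$, and the integral of $f(\cdot,z)$ with respect to $\pi_n$ over $[g,g+1/n]$ is within a factor $e^{1/2}$ of
$$\pi_n[g,g+1/n]\,f(g,z)=\Big(\frac{1+g\psi_n(g)}{1+gz}\Big)^{m/2}. \tag{8}$$
Also, (C1) implies $\pi_n(0,K/n]\to0$ for every $K$.

i) Choose $z^*<z<z'<\liminf z_n$, and for large $n$ choose $t_n$ with $\psi_n(t_n)\ge z'$. At $g=t_n$, the quantity (8) is at least
$$\Big(1+\frac{t_n(z'-z)}{1+t_nz}\Big)^{m/2}\ge1 . \tag{9}$$
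If $nt_n\le K$ along a subsequence, the left side of (8) would be at most $e^{K/2}\pi_n(0,(K+1)/n]\to0$, which is a contradiction. So $nt_n\to\infty$, and the left side of (9) tends to infinity. Thus $B^\pi(z)\to\infty$, and $B^\pi_{p0}\to\infty$ by monotonicity.

ii) Suppose that $\delta<\liminf\delta^\pi_n$, and choose $\limsup z_n<z'<z<z^*$. Since $1+gz\ge z(1+g)$, for a sufficiently large constant $T$ we have
$$\sup_{g\ge T}f(g,z)\le(1+T)^{-p/2}z^{-m/2}\to0 .$$
For $g=k/n\le T$ and large $n$, the quantity (8) is at most $e^{-ck}$, where $c=(z'-z)/\{4(1+T)\}$. Therefore, for every integer $K\ge1$,
$$B^\pi(z)\le e^{K/2}\pi_n(0,K/n]+e^{1/2}\sum_{k\ge K}e^{-ck}+o(1).$$
Letting $n\to\infty$ and then $K\to\infty$ gives $B^\pi(z)\to0$, and so $B^\pi_{p0}\to0$. The same argument applies along any subsequence. ∎

**Corollary 3.** For L and the class $\mathcal R$, the assertion follows from Corollary 2 ii) and Theorem 2 ii).

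The function $h_n(g)=\{(1+g)^\gamma-1\}/g$ is positive and decreasing, and $\psi_n\le h_n$. For a prior carried by $[g_n,\infty)$, with $g_n>1/n$, it follows that
$$\psi_n(g_n)\le z_n\le h_n(g_n-1/n).$$
For FS the right side tends to zero. For B, IP and IPH, $g_n$ tends to $t=r-1$, $r$ and $2r$ respectively, and $\pi_n[g_n,g_n+1/n]\ge c/n$. Both sides then tend to $\{(1+t)^{1-1/r}-1\}/t$.

For ZS the density is $\sqrt{n/(2\pi)}\,g^{-3/2}e^{-n/(2g)}$. Hence
$$\psi_n(g)\to\frac{(1+g)^{1-1/r}e^{-1/g}-1}{g}$$
uniformly on each interval $[1/2,T]$, and this limit is positive for large $g$. For $g\le1/2$ we have $\psi_n(g)<0$, because $\pi_n(0,1]^{2/m}\le e^{-1}$. For $g\ge T$ we have $\psi_n(g)\le h_n(T)$, whose limit is arbitrarily small for large $T$. The suprema therefore converge. ∎

## Appendix E Proof of Theorem 3

i) Let $\pi_n$ be the point mass at $g_n=n/(p\log n)$. Condition (C1) holds because $g_n\sqrt p\ge\sqrt n/\log n$. By (1),
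$$\frac p2\log(1+g_n)\le\kappa\le\frac n{\log n}+1+\log n=o(n).$$

It remains to check (C2). The function $t/\log(e+t)$ is increasing, so
$$\frac{\log(e+x)}{x}\min(\xi,x)^2\le\xi\log(e+\xi).$$
Dominated convergence gives $V(x)/x=o(1/\log x)$. By (3), $\theta_n=o\{1/(\tau\log\kappa)\}$.

If $p\le\sqrt n$, then $g_n\ge1$ and $\tau\ge\frac12\log2$. If $p>\sqrt n$, then $\tau\ge c/\log n$, and $\log\kappa\ge\frac12\log p\ge\frac14\log n$ for large $n$. In both cases $\tau\log\kappa\ge c$. Thus (C2) holds and Theorem 1 applies.

ii) If $p=o(n)$, the rule that selects $M_p$ when $B^{IP}_{p0}>1$ is consistent by Corollary 2.

Otherwise $p/n\ge c$ for all $n$ in an infinite set $N$. Take the design $\mathbf X=(\mathbf 1_n,\mathbf e_1,\dots,\mathbf e_p)$, where the $\mathbf e_i$ are the coordinate vectors. Suppose that $E\phi_n\to1$ under every alternative and every $G$. We construct a $G$ for which consistency under $M_0$ fails. The use of rare large values for such a purpose goes back to Bahadur and Savage (1956).

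Define inductively integers $n_k\in N$ and independent variables $Z_0,Z_1,\dots$. The variable $Z_0$ is standard normal. For $k\ge1$, $Z_k$ takes each of the values $\pm(2^{-k}n_k)^{1/2}$ with probability $1/(2n_k)$, and is zero otherwise.

To choose $n_k$, consider errors distributed as $Z_0+\dots+Z_{k-1}$ and the mean vectors
$$\pm(2^{-k}n)^{1/2}\,\mathbf e_i,\qquad 1\le i\le p . \tag{10}$$
Every sequence of such vectors is an alternative, because
$$\delta_{p0}=\frac{2^{-k}(1-1/n)}{\operatorname{Var}(Z_0+\dots+Z_{k-1})}.$$
Taking the least favorable vector for each $n$, we see that the minimum of $E\phi_n$ over (10) tends to one. Choose $n_k\in N$ at which this minimum is at least $1/2$, with $n_k\ge4n_{k-1}$ and $n_0=1$.

The series $\sum_{k\ge0}Z_k$ converges almost surely and in $L^2$, and its sum has mean $0$ and variance $2$. Let $y_i=\sum_kZ_{k,i}$ be independent copies of it. This is a sample from $M_0$ with a fixed error distribution and $\sigma^2=2$.

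For $n=n_k$, consider the event on which:

- exactly one of $Z_{k,1},\dots,Z_{k,n}$ is nonzero, and its index is at most $p$;
- $Z_{l,i}=0$ for all $l>k$ and $i\le n$.

Its probability is at least
$$\frac pn\Big(1-\frac1n\Big)^{n-1}\Big(1-\sum_{l>k}\frac{n_k}{n_l}\Big)\ge\frac{2c}{3e}.$$
Conditionally on this event, the distribution of $\mathbf y$ is a mixture of the distributions with means (10) and errors $Z_0+\dots+Z_{k-1}$. Hence $E\phi_{n_k}\ge c/(3e)$ for every $k$, and the rule is inconsistent under $M_0$. ∎

## References

Bahadur, R.R., Savage, L.J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.* 27, 1115–1122.

Bayarri, M.J., Berger, J.O., Forte, A., García-Donato, G. (2012). Criteria for Bayesian model choice with application to variable selection. *Ann. Statist.* 40, 1550–1577.

Berger, J.O., Ghosh, J.K., Mukhopadhyay, N. (2003). Approximations and consistency of Bayes factors as model dimension grows. *J. Statist. Plann. Inference* 112, 241–258.

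Box, G.E.P., Watson, G.S. (1962). Robustness to non-normality of regression tests. *Biometrika* 49, 93–106.

Calhoun, G. (2011). Hypothesis testing in linear regression when $k/n$ is large. *J. Econometrics* 165, 163–174.

Cui, W., George, E.I. (2008). Empirical Bayes vs. fully Bayes variable selection. *J. Statist. Plann. Inference* 138, 888–900.

Fernández, C., Ley, E., Steel, M.F.J. (2001). Benchmark priors for Bayesian model averaging. *J. Econometrics* 100, 381–427.

Liang, F., Paulo, R., Molina, G., Clyde, M.A., Berger, J.O. (2008). Mixtures of $g$ priors for Bayesian variable selection. *J. Amer. Statist. Assoc.* 103, 410–423.

Maruyama, Y., Strawderman, W.E. (2010). Robust Bayesian variable selection with sub-harmonic priors. arXiv:1009.1926.

Moreno, E., Girón, F.J., Casella, G. (2010). Consistency of objective Bayes factors as the model dimension grows. *Ann. Statist.* 38, 1937–1952.

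Moreno, E., Serrano-Pérez, J.J., Torres-Ruiz, F. (2025). Consistency of Bayes factors for linear models. arXiv:2505.11705.

Mukhopadhyay, M. (2015). A mixture of $g$-priors for variable selection when the number of regressors grows with the sample size. arXiv:1504.03796.

Wang, M., Maruyama, Y. (2016). Consistency of Bayes factor for nonnested model selection when the model dimension grows. *Bernoulli* 22, 2080–2100.

Wang, M., Sun, X. (2014). Bayes factor consistency for nested linear models with a growing number of parameters. *J. Statist. Plann. Inference* 147, 95–105.

Xiang, R., Ghosh, M., Khare, K. (2016). Consistency of Bayes factors under hyper $g$-priors with growing model size. *J. Statist. Plann. Inference* 173, 64–86.

Zellner, A., Siow, A. (1980). Posterior odds ratios for selected regression hypotheses. In *Bayesian Statistics*, 585–603. Valencia University Press.
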